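# The Worst-Case Convergence Time of Quantized Consensus on Static Graphs for Every Initial Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unit-transfer quantized consensus algorithm on connected static graphs, where at each clock tick a uniformly random node contacts a uniformly random neighbor. Shang, Cuff, Hui and Kulkarni bounded its expected convergence time by $O(N^3\log N)$ ticks for inputs of fixed range. We determine the worst case over all $N$-node graphs and all inputs of range at most $R$, up to a factor $1+o(1)$ as $N\to\infty$, uniformly in $R\ge2$. It equals $F(R/\ln N)\,N^3\ln N$, where $F$ is given by an explicit two-parameter maximization. The worst case has a phase transition at $R=\rho_c\ln N$, for a constant $\rho_c\in(0.62,1]$. Above it, the double star is asymptotically slowest and takes $(R+\ln N)N^3/16$ ticks. When $R/\ln N$ tends to a limit in $(0,\rho_c)$, a double star with a path attached is asymptotically slowest, and it is strictly slower than both the path and the double star.

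## I. Introduction

In the quantized consensus algorithm of Kashyap, Başar and Srikant [2], the nodes of a network average integer values by passing one unit at a time. Shang, Cuff, Hui and Kulkarni [1], improving on [3], showed that $O(N^3\log N)$ clock ticks suffice in expectation on every connected $N$-node graph when the range $R$ of the input is fixed. We ask how far this guarantee can be improved, how it depends on $R$, and which networks are slowest.

For the closely related Metropolis rates, Başar, Etesami and Olshevsky [4] showed that the range shrinks by one in $O(N^3\log N)$ expected ticks, giving $O(RN^3\log N)$ in total. Uniform edge rates are treated in [5]. Spectral upper bounds for the related annihilation dynamics of binary consensus appear in [6], [7]. We know of no published lower bound matching [1]. Extremal relaxation times of the simple random walk were found in [8] and, for regular graphs, in [9], [10]. Our problem requires maximizing a relaxation time and a bottleneck parameter together, for a different walk.

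The paper makes three contributions.

- On every graph, the expected number of ticks is at most $N(R\tau_c+\tau_2\ln N)+o(N^3(R+\ln N))$. Here $\tau_c$ is the inverse sparsest cut and $\tau_2$ the relaxation time of the biased walk of [1].
- Each nonnegative combination of $\tau_c$ and $\tau_2$ is asymptotically maximized within a two-parameter family of trees.
- On these trees the two delays occur one after the other, which gives a matching lower bound. The worst case therefore has order $N^3(R+\log N)$, and we obtain its leading constant for every $R\geq 2$.

Section II states the problem, Section III contains the results and proofs, and Section IV concludes.

## II. Problem Statement

Let $G$ be a connected simple graph on $N$ nodes with degrees $d_x$. Each node has a rate-1 Poisson clock and, when it ticks, activates the edge to a uniformly chosen neighbor. Thus the edge $xy$ is activated at rate
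$$c_{xy}=1/d_x+1/d_y .$$

### A. Quantized Consensus

Node $x$ holds an integer $Q_x(t)$. When an edge with unequal values is activated, the larger value decreases by one and the smaller increases by one. The mean $\bar Q$ is conserved. Let $T$ be the first time at which all values lie in $\{\lfloor\bar Q\rfloor,\lfloor\bar Q\rfloor+1\}$.

We work in continuous time. The expected number of ticks, which is the quantity bounded in [1], is $N\,\mathbf ET$. Let $W(N,R)$ be the maximum of $N\,\mathbf ET$ over all $G$ and all inputs with $\max Q(0)-\min Q(0)\le R$.

## III. Convergence Time Analysis

Let $0<a\le\frac12$, $b>0$ and $v=1-a-b\ge0$. A *tailed double star* has two adjacent centers with $(a+o(1))N$ and $(b+o(1))N$ leaves. The remaining nodes form a path attached to the second center. Put
$$\alpha(a,b)=\frac{a^2b(1-a)}{a+b},\qquad \beta(a,b)=k^{-2},$$
where $k$ is the least positive root of
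$$k(a+bp)\cos kv+p\sin kv=0,\qquad p=1-\frac{k^2a^2b}{a+b}.$$
Define
$$F(\rho)=\sup_{a,b}\,[\rho\,\alpha(a,b)+\beta(a,b)].$$
The double star $a=b=\frac12$ has $\alpha=\beta=\frac1{16}$. The limit $a,b\to0$ is the path, with $\alpha=0$ and $\beta=\pi^{-2}$.

**Theorem 1.** *As $N\to\infty$, uniformly over integers $R\ge2$,*
$$W(N,R)=(1+o(1))\,F(R/\ln N)\,N^3\ln N .$$

Sections III-B and III-C prove the upper bound for a given graph. Sections III-D and III-E maximize it. Section III-F proves the lower bound and describes $F$.

### A. Definition and Notation

Throughout, $N$ is large, and "w.h.p." means with probability tending to 1. Inner products and norms use counting measure. Orient each edge $e=xy$ and write $\nabla_ef=f_x-f_y$. Let $\Delta$ be the Laplacian with conductances $c_e$, let $P_t=e^{-t\Delta}$, and let
$$\mathcal E(f)=\sum_ec_e(\nabla_ef)^2=\sum_x\frac1{d_x}\sum_{y\sim x}(f_x-f_y)^2 .$$

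**Definition 1** (cf. [11]). Let $\lambda$ be the spectral gap of $\Delta$, and let $c(S)$ be the total conductance between $S$ and $S^c$. Set
$$\tau_2=\frac1\lambda,\qquad \tau_c=\max_S\frac{|S||S^c|}{N\,c(S)} .$$

**Definition 2.** Place a token on each node. When an edge is activated, its two tokens *meet* and swap places. Let $S_t$ be the set occupied at time $t$ by the tokens that started in $S$.

We use two bounds from [1], stated in our time scale. Every effective resistance satisfies $\mathcal R(x,y)<3N$, and any two tokens meet in expected time less than $12N^2$. In particular $\tau_c\le\tau_2\le3N^2$.

The decreasing function $P_t(x,x)-1/N$ has integral at most $3N$. With $t_0=6N^2$, the spectral decomposition therefore gives
$$|P_t(x,y)-1/N|\le e^{-\lambda(t-t_0)}/(2N)\qquad(t\ge t_0).\tag{1}$$
For $x\neq y$, the events $x\in S_t$ and $y\in S_t$ are negatively correlated [12, Prop. VIII.1.7]. Hence $\operatorname{Var}|S_t\cap B|\le\mathbf E|S_t\cap B|$ for every set $B$.

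For an integer $j$, let
$$U_j^\pm=\{x:\pm(Q_x-j)>0\},\qquad K_j^\pm=\sum_x(Q_x-j)_\pm .$$
A *$j$-exchange* is an activation between $U_j^+$ and $U_j^-$. It lowers both $K_j^+$ and $K_j^-$ by one, and no other activation changes them. A token in $U_j^\pm$ stays there until it takes part in a $j$-exchange.

Up to an affine change, the Lyapunov function of [1], [2] is
$$V=\sum_j\min(K_j^+,K_j^-)=\sum_x\binom{Q_x-\lfloor\bar Q\rfloor}{2}.$$
It vanishes exactly at consensus. Put $w_e=\nabla_eQ-\operatorname{sgn}\nabla_eQ$. Then $V$ decreases at mean rate $\sum_ec_e|w_e|$, so
$$\mathbf E\int_0^\infty\sum_ec_e|w_e|\,dt\le V(0).\tag{2}$$
With $f_u=P_{t-u}f$, Dynkin's formula gives
$$\langle Q(t),f\rangle=\langle Q(t'),P_{t-t'}f\rangle+\int_{t'}^t\sum_ec_ew_e(u)\nabla_ef_u\,du+M,\tag{3}$$
where
$$\mathbf EM^2=\int_{t'}^t\sum_ec_e\Pr(\nabla_eQ(u)\ne0)(\nabla_ef_u)^2\,du .$$
Note that $\int\mathcal E(f_u)\,du\le\|f\|^2/2$.

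**Lemma 1.** *Let $\Psi$ be a function of the state that never increases and decreases by at most $\Psi_*$ in total. Fix $a_i\ge0$ and $0\le t_i\le t_i'$. Suppose that $\sum_ia_i\mathbf E[\Psi(t_i)-\Psi(t_i')]\ge1$ from every initial state in a set $\mathcal A$. Then the expected time spent in $\mathcal A$ is at most $\Psi_*\sum_ia_i(t_i'-t_i)$.*

*Proof.* Apply the hypothesis at time $t$ by the Markov property. Integrate over $t$, using $\int_0^\infty[\Psi(t+t_i)-\Psi(t+t_i')]\,dt\le\Psi_*(t_i'-t_i)$. ∎

### B. Meeting Times on the Weighted Graph

**Lemma 2.** *(a) For every $f$, every node $x$ and every $m\in[1,N]$, at least $m$ nodes $y$ satisfy $(f_x-f_y)^2\le10m\,\mathcal E(f)$.*

*(b) For fixed $\delta\in(0,1)$, the nodes can be partitioned into sets of size at least $\delta^2N/2$ and resistance diameter at most $20\delta N$.*

*Proof.* Let $\ell$ be the least radius of a graph ball around $x$ with at least $m$ nodes. We may assume $\ell\ge1$. As in [1], a node is adjacent to at most three nodes of a shortest path, and the resistance of an edge is at most the degree of either end. Hence the ball of radius $\ell-1$ lies within resistance $3m$ of $x$. If all its degrees are at most $2m$, then $m$ nodes lie within resistance $5m$ of $x$.

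Otherwise it contains a node $q$ with $d_q>2m$. At least half the neighbors $y$ of $q$ have $(f_q-f_y)^2\le2\mathcal E(f)$. This proves (a).

For (b), take $m=\delta N$ and consider such a node $q$. If $m$ of its neighbors have degree at most $m$, they lie within resistance $4m$ of $x$. If not, at least $m^2$ walks of length two start at $q$. Then at least $\delta^2N/2$ nodes share at least $\delta^2N/2$ neighbors with $q$, and these lie within resistance $4/\delta^2$ of $q$.

So every resistance ball of radius $5\delta N$ has at least $\delta^2N/2$ nodes. Choose a maximal set of centers at mutual resistance greater than $10\delta N$, and assign each node to a nearest center. ∎

For a partition into *blocks* $B$, put
$$\omega_j=\sum_B\min(|U_j^+\cap B|,|U_j^-\cap B|).$$

**Lemma 3.** *For every $\Lambda>0$ there are constants $\gamma,p>0$ and a time $s\le pN^2/\Lambda$ such that every $G$ has a partition into blocks of size at least $\gamma N$ with*
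$$\mathbf E[K_j^\pm(0)-K_j^\pm(s)]\ge p\,\omega_j(0)/2\tag{4}$$
*for all $j$ and all initial states. For the one-block partition, (4) holds with $s=24N^2$ and $p=1/2$.*

*Proof.* Form $\omega_j$ disjoint pairs of tokens, each consisting of a token in $U_j^+$ and a token in $U_j^-$ from the same block. By the time a pair meets, one of its tokens has taken part in a $j$-exchange. An exchange involves at most two pairs. So it suffices that two tokens starting in one block meet by time $s$ with probability at least $p$. For the one-block partition, this is Markov's inequality.

Let $\varepsilon$ be small, $\theta=(\varepsilon N)^{-2}$ and $g=(\theta+\Delta)^{-1}$. The function $g(z,\cdot)$ is nonnegative, has sum $1/\theta$, and has energy at most $g(z,z)$. Lemma 2(a) with $m=\varepsilon N$ gives
$$g(z,z)\le\varepsilon N+\sqrt{10\varepsilon N\,g(z,z)},$$
so $g(z,z)\le12\varepsilon N$. Also $g(z,z)\ge1/(\theta N)=\varepsilon^2N$. Take blocks of resistance diameter at most $\varepsilon^2N/4$. For $x,y$ in one block, the energy bound then gives $g(x,y)\ge\varepsilon^2N/2$.

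Let $X_t,Y_t$ be the two tokens and $\tau$ their meeting time. Follow $g(X_t,Y_t)$ until $\tau$, and at a meeting on the edge $uv$ give it the terminal value $g(u,u)+g(v,v)-g(u,v)$. This process has the same drift as for independent walks, namely $2\theta g$. Multiplied by $e^{-2\theta t}$, it is a martingale. (This is a discounted form of the potential argument in [1], [13].)

Hence $\mathbf Ee^{-2\theta\tau}\ge\varepsilon/48$. For $s=\theta^{-1}\ln(1/\varepsilon)$ we get
$$\Pr(\tau\le s)\ge\varepsilon/48-\varepsilon^2\ge p:=\varepsilon/100 .$$
Finally, $s/p=100\varepsilon\ln(1/\varepsilon)N^2\le N^2/\Lambda$ for small $\varepsilon$. ∎

**Lemma 4.** *Suppose $Q(0)\in\{-1,0,1\}^N$ has $n$ nonzero entries, $\|f\|^2\le N$ and $t\ge t_0$. Then*
$$\mathbf E\,|\langle Q(t),f\rangle-\langle Q(t_0),P_{t-t_0}f\rangle|\le2\sqrt n+2n\sqrt{n/N}.$$

*Proof.* If $S$ is the initial support, then $Q(u)$ is supported in $S_u$. For $u\ge t_0$, (1) and negative correlation give $\Pr(\nabla_eQ\ne0)\le4n/N$ and $\mathbf E|w_e|\le(2n/N)^2$. So $\mathbf EM^2\le2n$ in (3). By Cauchy–Schwarz and (2), the integral in (3) has expected absolute value at most $\sqrt n\,(2n/N)\sqrt{N/2}$. ∎

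### C. An Upper Bound for Every Graph

**Lemma 5.** *Take the blocks of Lemma 3. If $K^+_{u-1}\le\gamma N/2$, then the expected time until $\max Q\le u$ is $O((R+\ln N)N^2/\Lambda)$, with an absolute constant. The mirror statement holds for the minimum.*

*Proof.* At most $\gamma N/2$ nodes have value at least $u$ at any time. So $\omega_j=|U_j^+|$ for $j\ge u$. Moreover,
$$\Psi:=\sum_{j\ge u}2^{j-u}K_j^+\le2\sum_{j\ge u}2^{j-u}|U_j^+|\le2^{R+1}N .$$
By (4), the expectation of the integer $\Psi$ contracts by a factor $1-p/4$ in each period of length $s$. ∎

**Lemma 6.** *For every $\varepsilon>0$ there is a constant $R_0$ such that the expected time until the range is at most $R_0$ is at most $R\tau_c+\varepsilon N^2(R+\ln N)$.*

*Proof.* Assume $\varepsilon$ is small. Put $\tau'=\tau_c+\varepsilon N^2$ and $t_1=hN^2$, where $h>0$ is small in terms of $\varepsilon$. For a set $S$, let
$$u_t=P_t1_S,\qquad H(t)=\sum_xu_t(x)(1-u_t(x)),\qquad\Theta(S)=\frac{|S||S^c|}{N\tau'}.$$

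We claim that $H(t_1)\ge2t_1\Theta(S)$. By symmetry, assume $0<|S|\le N/2$. Since $H'=2\mathcal E(u_t)$, failure would give a time $t\le t_1$ with
$$\mathcal E(u_t)<\Theta(S)\le1/(\varepsilon N),\qquad H(t)\le2h|S|/\varepsilon .$$
Let $\eta=\varepsilon/100$. If $u_t$ took a value in $[2\eta,1-2\eta]$, then by Lemma 2(a) it would lie in $[\eta,1-\eta]$ at $\eta^2\varepsilon N/10$ nodes or more. For small $h$, this contradicts the bound on $H(t)$.

So $S'=\{u_t>\frac12\}$ satisfies $\mathcal E(u_t)\ge(1-4\eta)^2c(S')$. Also $\big||S'|-|S|\big|\le2H(t)\le\eta|S|$. Therefore
$$\mathcal E(u_t)\ge(1-10\eta)\frac{|S||S^c|}{N\tau_c}\ge\Theta(S),$$
a contradiction. The claim follows.

Take blocks with $\Lambda=1/(\varepsilon h)$, and consider $\sum_B\min(|B\cap S_{t_1}|,|B\setminus S_{t_1}|)$. If $|S|\le\gamma N/2$, this sum equals $|S|\ge H(t_1)$. Otherwise the variance bound shows that its mean is at least $H(t_1)-\sqrt{N/\gamma}$. In both cases its mean is at least $2(1-\varepsilon)t_1\Theta(S)$.

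Apply this with $S=U_j^+(0)$. The sum exceeds $\omega_j(t_1)$ by at most $n_j+2[K_j^+(0)-K_j^+(t_1)]$, where $n_j$ counts the initial values equal to $j$. Define
$$\mathcal D\Psi=\mathbf E[\Psi(0)-\Psi(t_1)]+p^{-1}\mathbf E[\Psi(t_1)-\Psi(t_1+s)].$$
Then (4) yields
$$\mathcal DK_j^+\ge(1-\varepsilon)t_1\Theta(U_j^+)-n_j/2.\tag{5}$$

We combine the levels with exponential potentials, a device familiar from load balancing [14]. Let $\theta=\varepsilon h$ and $Z^\pm=\sum_xe^{\pm\theta Q_x}$, and let $\mu^\pm_x=e^{\pm\theta Q_x}/Z^\pm$ at time 0. We have
$$Z^+=(2\cosh\theta-2)\sum_je^{\theta j}K_j^+ .$$
Summing (5) with these weights gives
$$\mathcal D\ln Z^+\ge\frac{\mathcal DZ^+}{Z^+(0)}\ge(1-\varepsilon)(1-e^{-\theta})\frac{t_1}{\tau'}\cdot\frac1N\sum_{\{x,y\}}|\mu_x^+-\mu_y^+|-\theta^2 .$$
For every set $A$, keeping only the pairs split by $A$ shows that $\frac1N\sum_{\{x,y\}}|\mu_x^+-\mu_y^+|\ge\mu^+(A)-|A|/N$. So this factor is at least the total variation distance from $\mu^+$ to the uniform law. The same statements hold for $Z^-$.

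Let $\Psi=\ln(Z^+Z^-/N^2)\in[0,\theta R]$. The two distances sum to at least
$$1-\sum_x\min(\mu_x^+,\mu_x^-)\ge1-\sum_x\sqrt{\mu_x^+\mu_x^-}=1-e^{-\Psi/2}.$$
Thus $\mathcal D\Psi\ge(1-O(\varepsilon))\theta t_1/\tau'$ whenever $e^{\Psi}\ge\varepsilon^{-2}$. Since $s/p\le\varepsilon t_1$, Lemma 1 shows that this phase lasts at most $(1+O(\varepsilon))R\tau'$ in expectation.

Afterwards, Jensen's inequality gives $\sum_xe^{\theta|Q_x-\bar Q|}\le2N/\varepsilon^2$. Lemma 5 now applies on both sides, at levels within a constant of $\bar Q$. Rescaling $\varepsilon$ completes the proof. ∎

**Lemma 7.** *Fix $R_0$, and let $1\le v'\le v\le R_0^2N$. From any state with range at most $R_0$ and $V\le v$, the expected time until $V<v'$ is at most $\tau_2\ln(v/v')+o(N^2\ln N)$. If $\bar Q=0$, all values lie in $\{-1,0,1\}$ after expected time $o(N^2\ln N)$.*

*Proof.* Let $\Omega=\sum_j\omega_j$. By (4), $V$ drops by at least $p\Omega/2$ in expectation in time $s$. For the one-block partition, $\Omega\ge V/R_0$. So the periods with $V>N/\ln N$ and with $0<V<\ln N$ take expected time $O(N^2\ln\ln N)$.

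Now suppose $V\le N/\ln N$, and take blocks for a large constant $\Lambda$. Shift and reflect the values so that $0\le\bar Q\le\frac12$, and put $n=N\bar Q$. Then $\|Q\|_1\le n+2V$. If $n\le\gamma N/4$, first wait until all values lie in $\{-1,0,1\}$. By Lemma 5 this costs $O(N^2\ln N/\Lambda)$. As $\Lambda$ is arbitrary, this proves the last assertion.

Let $C=4+12/\gamma$, let $a$ be a large constant, and put $t_1=2t_0+a\tau_2$. We claim that from each such state with $V\ge\ln N$, w.h.p. and uniformly in the state,
$$V(t_1)\le Ce^{-a}V(0)+R_0\Omega(t_1).\tag{6}$$

Suppose first that $n\ge(C-2)V(0)$. At least $n-2V(0)$ tokens have value 0, and at least as many have value 1. By (1) and Chebyshev's inequality, w.h.p. every block contains at least $3V(0)$ tokens of each kind at time $t_1$. At most $2V(0)$ tokens ever change value. Hence $\omega_j=|U_j^+|$ for $j\ge1$ and $\omega_j=|U_j^-|$ for $j\le0$, which gives (6).

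Otherwise the values lie in $\{-1,0,1\}$ and $\|Q(0)\|_1\le CV(0)$. In this case $V-\Omega=\sum_B\langle Q,1_B\rangle_-$. Lemma 4 with $f=1_B$, together with (1) and $n\ge0$, gives (6).

Let $\Psi=\ln\max(V,v'e^{-a})$. On the event (6), and when $V(0)\ge v'$, there are two possibilities.

- If $V(t_1)\le2Ce^{-a}V(0)$, then $\Psi$ has dropped by at least $a-\ln2C$.
- Otherwise $\Omega(t_1)\ge V(t_1)/(2R_0)$, and the conditional expected drop of $\Psi$ during $[t_1,t_1+s]$ is at least $p/(8R_0)$.

By Lemma 1, the expected time spent in these states is at most
$$(1+o(1))\Big(\ln\frac v{v'}+a\Big)\Big(\frac{2t_0+a\tau_2}{a-\ln2C}+\frac{8R_0N^2}\Lambda\Big).$$
Choose $\Lambda$, and then $a$, arbitrarily large. ∎

Lemmas 6 and 7 give the upper bound.

**Proposition 1.** *Uniformly over $G$, $R$ and inputs of range at most $R$,*
$$\mathbf ET\le R\tau_c+\tau_2\ln N+o\big(N^2(R+\ln N)\big).$$

### D. An Extremal Problem for Strings

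For a finite measure $\nu$ on $[0,1]$, let
$$\beta(\nu)=\max\Big\{\int h^2d\nu\Big/\int h'^2:\ h(0)=h(1)=0\Big\}.$$
This is the classical eigenvalue problem for a loaded string. The value is continuous under weak convergence of $\nu$. If $\beta(\nu)=k^{-2}>0$, the maximizer is positive and concave, and solves $-h''=k^2h\nu$.

A *potential* is a function $g$ with $dg=\varphi\,d\nu$, and its *energy* is $\int\varphi^2d\nu$. Integration by parts and Cauchy–Schwarz show that $\operatorname{Var}(g)$ is at most $\beta(\nu)$ times the energy, with equality for $g=h'$.

**Definition 3.** A *chain* is specified by finitely many non-overlapping intervals in $[0,1]$, called *hubs*. Its measure $\nu$ is Lebesgue measure outside the hubs, plus an atom of mass $zz'/(z+z')$ wherever two hubs of lengths $z,z'$ touch. These atoms are called *links*.

Length represents the number of nodes, and $\nu$ represents resistance. Solving the string equation for the hubs $[0,a]$ and $[a,a+b]$ gives $\beta(\nu)=\beta(a,b)$.

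We repeatedly use
$$\mu z+\mu'z'\ge(\sqrt\mu+\sqrt{\mu'})^2\frac{zz'}{z+z'}.\tag{7}$$
In particular, a link has mass at most $\xi z+z'/3$, where $\xi=0.18$.

Let $h\ge0$ be affine on hubs. A hub of length $z$ with end values $h_1,h_2$ contributes $z(h_1^2+h_1h_2+h_2^2)/3$ to $\int h^2$. Charging each link to its two hubs gives
$$\int_Jh^2d\nu\le\int_Jh^2,\qquad\int_{[m,1]}h^2d\nu\le\int_m^1h^2+\xi z\,h(m)^2 .\tag{8}$$
Here $J$ is any open interval whose ends are not interior to hubs, and $m$ is the right end of a hub of length $z$. The mirror inequality also holds. In particular, $\beta(\nu)\le\pi^{-2}$.

Fix a link of mass $r$ at position $s$, between the hubs $[u,s]$ and $[s,m]$ of lengths $a$ and $b$. Write
$$A=ka,\quad B=kb,\quad L=kr=\frac{AB}{A+B},\quad D=k-\pi\ge0,\quad\kappa=4-\pi .$$
Call the link *cheap* if $D<\kappa L$. If it is not cheap, then $\sqrt\beta\le(1-\kappa r)/\pi$. By convexity in $r\in[0,\frac14]$,
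$$\frac{\rho r}4+\frac{(1-\kappa r)^2}{\pi^2}\le\max\Big(\frac1{\pi^2},\frac{1+\rho}{16}\Big)\le F(\rho).\tag{9}$$
So only cheap links need further study.

For the maximizer $h$, define the Prüfer angle $\theta\in[0,\pi]$ by $\cot\theta=h'/(kh)$. Across a hub of length $z$, $\tan\theta$ increases by $kz$. Across an atom of mass $r$, $\cot\theta$ decreases by $kr$. Let $\theta_-,\theta_+$ be the angles just before and after our link, and let $p_\pm=\cot\theta_\pm$. Put $p_0=\cot\theta(m-)$, and define $\theta_0,\theta_1$ by
$$\cot\theta_0=\cot\theta(u+)+\xi A,\qquad\cot\theta_1=p_0-\xi B .$$
If $0<ku<\pi$, the string equation and (8) give
$$h(u)h'(u+)\ge\int_0^u(h'^2-k^2h^2)-k\xi Ah(u)^2\ge k(\cot ku-\xi A)h(u)^2 .$$
Hence $ku\ge\theta_0$, which also holds trivially for the other values of $ku$. The same argument gives
$$k(1-m)\ge\pi-\theta_1,\qquad ks\ge\theta_-,\qquad k(1-s)\ge\pi-\theta_+ .$$
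In particular,
$$D\ge A+B-(\theta_1-\theta_0).\tag{10}$$

**Lemma 8.** *(a) If $h$ attains its maximum at the link, then $D\ge\kappa L$ and $D\ge0.38\max(A,B)$.*

*(b) Let the link be cheap. Using (a), reflect the chain if necessary so that $\theta_+<\pi/2$. Then*
$$p_->\tfrac34,\qquad L<0.57,\qquad B<2,\qquad s<0.42 .$$
*Moreover, $L<\frac12$ or $2.77L+p_0<\pi/2$.*

*Proof.* (a) Put $y=p_-+A/4$, so that $Ap_-\le y^2$. We have
$$\frac\pi2-\theta_0=\arctan\Big(\frac{p_-}{1-Ap_-}+\xi A\Big)\le\frac\pi2y .$$
This is trivial for $y\ge1$, and otherwise follows from $y/(1-y^2)\le\tan(\pi y/2)$. Add the mirror bound and use $p_--p_+=L$. Then (10) gives
$$D\ge(1-\pi/8)(A+B)-\pi L/2 .$$
Both claims follow from (7).

(b) Let $w(t)=t^2/(1+t^2)$ and $\sigma=\sin^2\theta_+$. The rules for $\theta$ give
$$\theta_+-\theta_-\le\sigma L,\qquad B-(\theta_1-\theta_+)\ge(\sigma-\xi)B .\tag{11}$$
With $t=\tan\theta_-$ and $y=t-A\ge0$, they also give
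$$A-(\theta_--\theta_0)\ge\int_y^tw-\xi A\,w(y).$$

Suppose $t\ge4/3$. We claim that the last expression is at least $0.3A$. For $y\ge1$, this follows from $w(y)\ge\frac12$. For $y<1$, use $w(y)\le y/2$ and $\int_0^{4/3}w>0.4$ to get
$$\int_y^{4/3}w\ge0.4-y^2/4\ge(0.3+0.09y)(4/3-y).$$
Since $w$ is increasing, the claim follows. Also $\sigma\ge w(4/3)=0.64$. By (7), (10) and (11),
$$D/L\ge0.3-\xi+2\sqrt{0.3(\sigma-\xi)}>0.86>\kappa ,$$
a contradiction. So $p_->3/4$ and $\theta_-<0.928$.

Next, (10) gives $D\ge A+B-\pi/2-(\xi B-p_0)_+$. Since $D<A$, this forces $B<2$. By (7) it also gives
$$\kappa L>\min(4L,\ 3.63L+p_0)-\pi/2 .$$
This proves the stated alternative, and hence $L<0.57$ and $k<3.631$.

Finally, (11) and $B\ge L$ give
$$k(1-s)\ge\pi-\theta_++(\sigma-\xi)_+B\ge\pi-\theta_--\xi L>2.11 .$$
Therefore $s<0.42$. ∎

**Lemma 9.** *In the setting of Lemma 8(b), $\int_{[m,1]}h^2d\nu\le\int_m^1h^2$.*

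*Proof.* Consider the run of touching hubs that starts with $[s,m]$. Let $Z_0=B,Z_1,\dots$ be their lengths multiplied by $k$, and put $t_i=Z_i/Z_{i-1}$. The link before hub $i$ has scaled mass $L_i=Z_i/(1+t_i)$. Let $x_i$ be the value of $h$ at the right end of hub $i$ divided by its value at the left end. Let $p_i$ be $\cot\theta$ just before the right end. Then
$$x_i=1-\sigma_it_i,\qquad\sigma_i:=Z_{i-1}(L_i-p_{i-1}),\qquad Z_ip_i=1-1/x_i .$$

Say that hub $i$ *passes* if
$$\frac1{1+t_i}\le\frac{1+x_i+x_i^2}3 ,$$
so that it can pay for the whole link before it. Say that it *stops* if this remains true after $\xi x_i^2$ is subtracted from the right side. By (8), it suffices to show that the hubs pass until one stops or the run ends.

A hub with $t_i\ge2$ stops. Suppose $\sigma_i\le\frac12$, so that $x_i\ge1-t_i/2$. If $t_i<\frac12$, the hub passes, because $(1+x+x^2)/3\ge x$. If $\frac12\le t_i\le2$, it stops. Indeed, at $x=1-t/2$ the required inequality is
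$$(2-t)\Big[\frac{t-1}6+\frac{23}{600}(2-t)(1+t)\Big]\ge0,$$
and the bracket is concave and positive at $t=\frac12$ and $t=2$.

It remains to check that $\sigma_i\le\frac12$ whenever it is needed. For $t_{i+1}\le2$,
$$\sigma_{i+1}\le\tfrac23Z_i^2+1/x_i-1 .\tag{12}$$
This is at most $\frac12$ if $\sigma_i\le\frac12$, $t_i<\frac12$ and $Z_i\le\frac12$. Since $B<2$, the last condition is automatic for $i\ge2$ when no hub has stopped. Only $\sigma_1$ and $\sigma_2$ remain.

If $\sigma_1\le0$, then $x_1\ge1$, and hub 1 stops whenever $t_1\ge\frac14$. If it does not stop, then $Z_1<\frac12$ and (12) applies.

If $\sigma_1>0$, then $h$ is maximal at the link before hub 1. Lemma 8(a) for that link gives $L_1<L$ and $B<2.26L<1.29$. Recall that $p_0=p_+/(1+Bp_+)$ and $p_+>\frac34-L$. If $L\ge\frac12$, then $p_0\ge\frac34(\frac34-L)$, so $2.77L+p_0>\pi/2$. This contradicts Lemma 8(b).

Thus $L<\frac12$, $B<1.13$ and $p_0>0.19$, which give $\sigma_1<0.4$. If $t_1<\frac12$, then (12) gives $\sigma_2\le\frac23(0.565)^2+\frac14<\frac12$. ∎

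**Lemma 10.** *Every link of every chain satisfies $\rho\,rs(1-s)+\beta(\nu)\le F(\rho)$ for all $\rho\ge0$.*

*Proof.* By (9), we may assume that the link is cheap. By Lemma 9 and (8), $\beta(\nu)\le\beta(\nu^*)$, where
$$\nu^*=\mathrm{Leb}_{[0,u]}+\xi a\,\delta_u+r\,\delta_s+\mathrm{Leb}_{[m,1]},\qquad s\le\tfrac12 .$$
Maximize $\rho rs(1-s)+\beta(\nu^*)$ over all lengths $u,a,b,v\ge0$ with sum 1 and $s=u+a\le\frac12$. Suppose that the maximum exceeds $F(\rho)$.

The inequalities (8), and hence Lemma 8, also hold for $\nu^*$. So at a maximizer $a,b>0$ and the link is cheap. Since $s\le\frac12$, Lemma 8 gives $\theta_+<\pi/2$ and $s<0.42$. In particular $v>0$. Also $u>0$, by the definition of $F$. There is no atom at $m$, so $D\ge A+B-\pi/2$. This gives $L<\frac12$ and $k<3.6$.

Normalize $h(s)=1$, and put
$$x=h(u)=1-Ap_-,\qquad y=h(m)=1+Bp_+,\qquad t=b/a,$$
$$\Pi=\rho s(1-s)\int h'^2,\qquad\Pi'=\rho r(1-2s)\int h'^2 .$$
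Stretch the four intervals, carrying $h$ along as a test function. After multiplication by $\int h'^2$, the derivatives of the objective with respect to the four lengths are
$$\begin{aligned}
u:&\quad x^2+(p_-+\xi Ax)^2+\Pi', &\qquad a:&\quad p_-^2+\xi x^2+\frac{t^2(1+\Pi)}{(1+t)^2}+\Pi',\\
b:&\quad p_+^2+\frac{1+\Pi}{(1+t)^2}, & v:&\quad y^2+p_+^2 .
\end{aligned}$$
The maximizer is interior, so all four are equal. Comparing $b$ with $v$ gives $1+\Pi=y^2(1+t)^2$. Put $z=ty$. Comparing $u$ with $a$, and using $A<4/3$, gives
$$z^2=(1-\xi)x^2+2\xi x(1-x)+\xi^2A^2x^2\le0.88x .\tag{13}$$
In particular $t\le z<1$.

For $0<\theta\le0.93$ we have $1/\theta-\cot\theta\le0.36\theta\le1/(3.6-\theta)$. Since $ks\ge\theta_-$, it follows that
$$\Pi'=\Pi L\Big(\frac1{ks}-\frac1{k-ks}\Big)\le\Pi Lp_- .$$
Comparing $u$ with $v$ therefore gives
$$y^2-x^2-L(p_-+p_+)-2\xi x(1-x)-\xi^2A^2x^2\le\Pi Lp_- .$$
Let $\eta=p_+/p_-=1-L/p_->\frac13$. Then $y-1=t\eta(1-x)$ and $Lp_-=(1-x)t/(1+t)$. Divide by $1-x$ and use $A/p_-\le16/9$ to obtain
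$$z\eta+1+0.58x\le z+z^2+z\eta t(1-x).$$
Hence $1-z+x(0.58+z/3)\le z^2$. By (13) and $1-z\ge z^2(1-z)$, this implies $0.58+z/3\le0.88z$, which is false for $z<1$. ∎

### E. From Graphs to Strings

**Proposition 2.** *For fixed $\rho\ge0$, uniformly over $G$,*
$$\rho\tau_c+\tau_2\le(F(\rho)+o(1))N^2 .$$

*Proof.* Consider a sequence of graphs, passing to subsequences as needed. We may assume that $\tau_2/N^2$ is bounded away from zero.

*Step 1: a bridge.* If $\tau_c=o(N^2)$, put $S=\emptyset$ and ignore all references to the bridge. The chain constructed below then gives $\tau_2\le(\pi^{-2}+o(1))N^2$, which suffices.

Otherwise let $S$ attain $\tau_c$. Both sides are connected, since splitting a disconnected side would improve the ratio. As $c(S)=O(1/N)$, the cut has boundedly many edges, and their ends have degree of order $N$. Delete all of them except one edge $xy$, with $x\in S$. The remaining conductances change by a factor $1+o(1)$. So it suffices to bound $\rho rs(1-s)+\tau_2/N^2$ in the new graph, where $r=1/(Nc_{xy})$ and $s=|S|/N$.

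Let $\Delta f=\lambda f$ with $\mathcal E(f)=1/N$. Then $|f|\le\sqrt3$ and $\|f\|^2/N=\tau_2/N^2$. By Fiedler's theorem [15], both $\{f\ge0\}$ and $\{f\le0\}$ induce connected subgraphs. If $f_x=f_y=0$, replace $f$ by a nonzero restriction to one side, renormalized; this is again an eigenfunction. After changing the sign and exchanging the sides if needed,
$$f\ge0\text{ on }S,\quad\text{and either } f_y\ge0\text{ or }f<0\text{ on }S^c .$$

*Step 2: classes.* Assume that $f_x$ and $f_y$ converge, and that on each side the measure $N^{-1}\sum_v\delta_{f_v}$ converges weakly. Fix $\eta>0$. Separately on each side, call a number $\sigma$ *special* if it is 0, the limit of $f$ at that side's end of the bridge, or an atom of mass at least $\eta$. Let $z_\sigma$ be its mass.

The number $n_\eta$ of special values satisfies $\eta n_\eta\to0$ as $\eta\to0$. Below, $\approx$, $\lesssim$ and $\gtrsim$ allow additive errors that vanish as $N\to\infty$ and then $\eta\to0$.

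Let $\zeta\geq N^{-1/4}$ tend to zero slowly. We may then assume that $f_x,f_y$ are within $\zeta$ of their limits. We may also assume that, on the side of $\sigma$, the numbers of nodes with value within $\zeta$ and within $3\zeta$ of $\sigma$ are both $(z_\sigma+o(1))N$. The nodes within $\zeta$ form the *core* of $\sigma$, and those within $2\zeta$ form its *class*.

Call an edge *long* if $|\nabla_ef|\ge\zeta$, and *short* otherwise. There are at most $\zeta^{-2}=o(N)$ long edges. So a node in the class of $\sigma$ has degree at most $(z_\sigma+o(1))N$.

Call a node *light* if it lies in no class. Light nodes have degree less than $2\eta N$. Otherwise their neighbors would produce, in the limit, an atom of mass at least $2\eta$ outside the cores.

Having fixed these notions, compose $f$ with a nondecreasing 1-Lipschitz map fixing 0, so that $f$ becomes constant on each class and changes by $o(1)$. This increases neither $\mathcal E(f)$ nor $\mathcal E(f_-)$. Sign conditions below refer to the original $f$.

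*Step 3: a route.* We travel from a maximum of $f$ to a minimum, first along a shortest path in $\{f\ge0\}$ and then along one in $\{f\le0\}$. If both sets meet the zero class of $S^c$, let the first path end and the second start in that class. Otherwise join them by an edge from $\{f\ge0\}$ to $\{f<0\}$. Among shortest paths with the given ends, choose those of largest degree sum.

Whenever the route enters a class, skip to its last node in that class. If $f_y\ge0$ and the class of $y$ is retained, our choice ensures that no negative node precedes it.

*Step 4: a chain.* Replace each retained class by a hub of length $z_\sigma$, omitting hubs of length zero. Treat the retained edges as follows.

- An edge $e$ between two classes becomes a link. Its ends have degree of order $N$, and the link has mass at least $(1-o(1))/(Nc_e)$.
- Consider an edge between light nodes $q_i,q_{i+1}$ of the same shortest path, with degrees $d_i,d_{i+1}$. Let $n_i$ count the nodes joined to both by short edges. This edge becomes a Lebesgue interval of length $r_i/N$, where $r_i=(d_i+d_{i+1})/(4+n_i)$.
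- Any other edge $e$ becomes a Lebesgue interval of length $1/(Nc_e)$, and we put $n_i=0$ for it. These intervals have total length $O(\eta n_\eta)\approx0$.

A function $\phi$ that is constant on classes gives a potential $g^\phi$ by linear interpolation. Its energy is at most $(1+o(1))N\mathcal E(\phi)$. To see this, note that the edge $q_iq_{i+1}$ has conductance at least $4/(d_i+d_{i+1})$. Each of the $n_i$ common neighbors $v$ adds a parallel route of conductance $1/(d_i+d_{i+1})$, using conductance $1/d_i$ from the edge $vq_i$. That edge is used twice only if $v$ is adjacent to $q_{i-1},q_i,q_{i+1}$. In that case the choice of path gives $d_v\le d_i$, so $c_{vq_i}\ge2/d_i$, as required.

We next match length with nodes, each node having mass $1/N$. Hubs are matched with their cores. Each retained light node keeps its own mass. A node off the two shortest paths is joined by short edges to at most three retained light nodes. If there are at most two, it gives half its mass to each. If there are three, they are consecutive, and it gives them the fractions $\frac38,\frac14,\frac38$. None of these nodes lies in a core.

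Apart from a total error $o(N)$ due to long edges and path ends, the number of nodes that $q_i$ receives is at least
$$\frac{d_i}2-\frac{n_{i-1}+n_i}8\ \ge\ \frac{d_i}{4+n_{i-1}}+\frac{d_i}{4+n_i}.$$
The inequality uses $d_i\ge2+\max(n_{i-1},n_i)$. This covers the share of $q_i$ in its two intervals. On matched parts, $g^f$ and $f$ differ by $O(\sqrt\eta)+o(1)$, and the same holds for $f_-$.

*Step 5: a marked link.* If the route starts in $S$, it crosses the bridge, and we mark that link.

Otherwise $f_y\ge0$ and the route lies in $S^c$. Let $a,b$ be the masses of the classes of $x,y$. If the class of $y$ was not retained, attach hubs $a,b$, in that order, at the left end. Give them the potential $\max f$ and mark their link.

If the class of $y$ was retained, let $z$ be the length of the hub touching it on the left, with $z=0$ if there is none. If $z\ge a$, mark the link between $z$ and $b$. If $z<a$, insert the hub $a$ immediately before $b$ and mark their link. Give this link the larger in absolute value of two drops: $f_x-f_y$ and the former drop into $b$. Raise the part of the potential to its left so that it is continuous at the left end of $a$. The new link has mass at least that of the former link and at least $(1-o(1))r$. The bridge's energy was unused, so the energy bound still holds.

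In every case, append the unmatched node mass as Lebesgue intervals, on the left for nodes with $f\ge0$ and on the right for the others. Extend the potential constantly to these intervals. The total length is $\approx1$; rescale it to 1.

Up to the matching errors, the resulting potential $g$ arises from $f$ by raising nonnegative values and lowering negative ones. Its covariance with the matched values of $f$ is therefore $\gtrsim\|f\|^2/N$. By Cauchy–Schwarz, $\operatorname{Var}(g)\gtrsim\tau_2/N^2$. So the chain $\nu$ and its marked link, of mass $r'$ at position $s'$, satisfy
$$\beta(\nu)\gtrsim\tau_2/N^2,\qquad r'\gtrsim r,\qquad s'\gtrsim s .$$
If $f_y<0$, then $s'\approx s$.

*Step 6: conclusion.* If $s'\le\frac12$ or $f_y<0$, apply Lemma 10. If the marked link is not cheap, apply (9).

In the remaining case $f_y\ge0$, and Lemma 8 gives $1-s'<0.42$ and $r'<0.57/\pi$. The potential $g=g^{f_-}$ vanishes up to and across the marked link. Put $h(t)=\int_t^1g$. Integration by parts, (8), and the one-sided Wirtinger inequality
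$$\int_{s'}^1h^2\le\frac{4(1-s')^2}{\pi^2}\int_{s'}^1h'^2$$
show that $\int g^2$ is at most $4(1-s')^2/\pi^2$ times the energy of $g$.

On the other hand, $\mathcal E(f_-)\le\lambda\|f_-\|^2$ for the original eigenfunction. Also $\|f_-\|^2/N$ is bounded away from zero, because $f$ is bounded and has mean zero. Hence
$$\sqrt{\tau_2}/N\lesssim0.84/\pi\le(1-\kappa r')/\pi ,$$
and (9) applies again. ∎

### F. A Matching Lower Bound

We track the slowest eigenfunction, as in Wilson's method [16]. The main difficulty is to show that the nonlinear flow across the bridge does not cancel it.

**Proposition 3.** *(a) Let $R/\ln N\to\rho\in(0,\infty)$, and fix $0<a\le\frac12$ and $0<b<1-a$. There are tailed double stars and inputs of range $R$ with*
$$\mathbf ET\ge(\rho\,\alpha(a,b)+\beta(a,b)-o(1))N^2\ln N .$$

*(b) On the path, some input of range 2 has $\mathbf ET\ge(\pi^{-2}-o(1))N^2\ln N$.*

*Proof.* (a) Here $c,C$ denote positive constants that may depend on $a,b,\rho$. Let $x,y$ be the centers, let $X,Y$ be their sets of leaves, and put $S=X\cup\{x\}$. Take $q=\lfloor aR\rfloor$, $|S|=\lfloor qN/R\rfloor$ and
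$$Q(0)=R1_S+z\delta_y-q ,$$
where the integer $z\in[0,R)$ makes the sum zero. Consensus then means $Q=0$.

All edges other than the bridge $xy$ have conductance at least $\frac12$. So $S$ attains $\tau_c\sim\alpha N^2$. Using the optimal potential of the string as a test function gives $\tau_2\ge(\beta-o(1))N^2$.

Let $\Delta\phi=\lambda\phi$ with $\|\phi\|^2=N$. Then $\phi$ is bounded. Summing the eigenvalue equation over one side of an edge gives $|\nabla_e\phi|=O(1/N)$ off the bridge.

We may assume $\phi_x-\phi_y\ge c$. Indeed, suppose this difference tended to zero. The identity $c_{xy}(\phi_x-\phi_y)=\lambda\sum_S\phi$ would force $\phi\to0$ on both stars, with current $o(1/N)$ into the tail. The recurrence along the tail would then give $\phi\to0$ uniformly, a contradiction.

Fix $\delta\in(0,0.1)$, and put
$$t_1=(R-\sqrt R)\tau_c,\qquad t_*=t_1+\delta\tau_2\ln N,\qquad\Phi(t)=\langle Q(t),\phi\rangle .$$
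Each activation of the bridge moves at most one unit. Hence, w.h.p.,
$$\langle Q(t),1_S\rangle\ge c\sqrt R\,N\qquad\text{for all }t\le t_1 .\tag{14}$$

*Step 1: w.h.p. $\Phi(t_*)\ge cN^{1-\delta}$.* Let $\iota=\delta_x-\delta_y$ and $w=w_{xy}$, and set $w(u)=R$ for $u<0$. Since $\Delta1_S=c_{xy}\iota$, formula (3) gives, for bounded $f$ of mean zero,
$$\langle Q(t),f\rangle=c_{xy}\int_{-\infty}^tw(u)\langle\iota,P_{t-u}f\rangle\,du+\mathrm{err}_f(t).\tag{15}$$
The error consists of the martingale term, the drift on the other edges, and an $O(R)$ term due to $z$. Off the bridge, $|\nabla_eP_uf|^2\le2\mathcal E(P_uf)\le\|f\|^2/u$. Using (2) and $V(0)\le R^2N$, we get
$$\int_0^{t_*}\mathbf E|\mathrm{err}_f(t)|\,dt\le N^{5/2+o(1)} .$$
For $f=\phi$, the gradient bound gives $\mathbf E|\mathrm{err}_\phi(t_*)|=O(\sqrt N)$.

We apply (15) to $f=1_S-|S|/N$ and to $f=Ng$, where $g=1_X/|X|-1_Y/|Y|$. Call a time *good* if both errors are at most $N^{3/4}$ in absolute value. W.h.p., the other times in $[0,t_*]$ have measure at most $N^{1.8}$. Define
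$$I(t)=c_{xy}\int_{-\infty}^tw_+(u)e^{-\lambda(t-u)}du,\qquad J(t)=c_{xy}\int_0^tw_-(u)\,du .$$

For the first test function, the kernel in (15) is $\langle f,\Delta P_uf\rangle/c_{xy}\in[0,e^{-\lambda u}]$. By (14), $I(t)\ge2N$ at all good times $t\le t_1$, and this also holds at $t=0$. Since $e^{\lambda t}I(t)$ is nondecreasing, $I\ge N$ on $[0,t_1]$ and $I\ge N^{1-\delta}$ on $[0,t_*]$.

For the second, write $g-\iota=\Delta\psi$, where $\psi$ is a combination of $1_X$ and $1_Y$ with $\|\psi\|=O(N^{-1/2})$. The spectral decomposition gives
$$\int_0^\infty N|\langle\Delta\psi,P_ug\rangle|\,du\le N\|\psi\|\|g\|=O(1).$$
So replacing the kernel by $N\langle g,P_ug\rangle$ changes (15) by $o(1)$. The new kernel is at most $C$, and it is at least $e^{-\lambda u}\langle g,\phi\rangle^2\ge ce^{-\lambda u}$. Thus, at good times,
$$N\langle Q(t),g\rangle\ge cI(t)-CJ(t)-2N^{3/4}.$$

As long as $J\le N^{0.85}$, we therefore have $\langle Q,g\rangle\ge N^{-0.1}$ at good times. If $w_->0$ at such a time, then $Q_y-Q_x=w_-+1$. The leaf edges have conductance at least 1, so
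$$\sum_ec_e|w_e|\ge\Big(\frac{\langle Q,1_X\rangle}{|X|}-Q_x-1\Big)+\Big(Q_y-\frac{\langle Q,1_Y\rangle}{|Y|}-1\Big)\ge N^{-0.1}w_- .$$
By (2), these good times contribute at most $N^{0.2}$ to $J$, w.h.p. The other times contribute at most $c_{xy}RN^{1.8}=N^{0.8+o(1)}$. Since $J$ is continuous, it does not reach $N^{0.85}$ by time $t_*$. Now (15) with $f=\phi$ gives $\Phi(t_*)\ge cN^{1-\delta}$ w.h.p.

*Step 2: the configuration becomes sparse.* We claim that for every fixed $\varepsilon>0$, w.h.p. all values lie in $\{-1,0,1\}$ at time $t_*-t_0$, and
$$V(t)\le N^{1+\varepsilon}e^{-\lambda(t-t_1)}\qquad(t_1\le t\le t_1+\tau_2\ln N).\tag{16}$$

Apply Lemma 6 with a small parameter $\varepsilon'$, and let $T_1$ be the time at which the range becomes at most $R_0$. By (14), $T_1\ge t_1$ w.h.p. Hence $\mathbf E(T_1-t_1)_+\le C\varepsilon'N^2\ln N$. Since $\varepsilon'$ is arbitrary, the first assertion follows from Lemma 7.

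Divide the process after $T_1$ into $m$ stages, with thresholds $R_0^2N^{1-i/m}$ for $V$. From any state in a stage, Lemma 7 bounds its expected remaining duration by $\mu=(1+o(1))\tau_2\ln N/m$. By the Markov property, the second moment is at most $2\mu^2$. Doob's inequality then shows that, with probability $1-O(m^{-1/3})$, the first $i$ stages take at most $(i+m^{2/3})\mu$ for every $i$. Taking $m$ large and $\varepsilon'$ small proves (16).

*Step 3: the eigenfunction survives.* Put $u_i=t_*+it_0$ and $y_i=Ne^{-\lambda(u_i-t_1)}$. Consider the $O(\ln N)$ indices $i\ge0$ with $y_i\ge N^\delta$, and take $\varepsilon=\delta/8$.

On the event that the conclusions of Step 2 hold at time $u_{i-1}$, at most $CN^\varepsilon y_i$ values are nonzero at that time. Apply Lemma 4 from time $u_{i-1}$ with $f=\phi$. On this event, the conditional mean of
$$\big|\Phi(u_{i+1})/y_{i+1}-\Phi(u_i)/y_i\big|$$
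is $O(N^{-\delta/4})$. Summing over $i$ and using Step 1, w.h.p. $\Phi(u_i)>0$ for all these indices. Thus, w.h.p.,
$$T\ge t_1+(1-\delta)\tau_2\ln N-t_0 .$$
Letting $\delta\to0$ proves (a).

(b) On the path, a cosine test function gives $\tau_2\ge(\pi^{-2}-o(1))N^2$. Put $+1$ on the $\lfloor N/2\rfloor$ nodes where $\phi$ is largest, $-1$ on the $\lfloor N/2\rfloor$ nodes where it is smallest, and 0 on any remaining node. Then $\Phi(0)\ge cN$. All gradients of $\phi$ are $O(1/N)$, so (2) and (3) give
$$\mathbf E|\Phi(t)-e^{-\lambda t}\Phi(0)|=O(\sqrt N).$$
This replaces Step 1. Steps 2 and 3 apply with $t_1=T_1=0$. ∎

*Proof of Theorem 1.* The function $F$ is continuous, and
$$\max\Big(\frac1{\pi^2},\frac{1+\rho}{16}\Big)\le F(\rho)\le\frac1{\pi^2}+\frac\rho{16}.$$
It suffices to treat sequences with $R/\ln N\to\rho\in[0,\infty]$. For finite $\rho$, the upper bound follows from Propositions 1 and 2, and the lower bound from Proposition 3.

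Let $\rho=\infty$. Proposition 2, applied with arbitrarily large parameters, gives $\tau_c\le(\frac1{16}+o(1))N^2$. Proposition 1 then gives the upper bound. For the lower bound, take the balanced double star, with value $R$ on one star $S$ and 0 on the other. At least $R|S||S^c|/N-N$ units must cross the bridge, whose rate is $(4+o(1))/N$. So $\mathbf ET\ge(1-o(1))RN^2/16$. ∎

**Corollary 1.** *There is a constant $\rho_c$ with $16/\pi^2-1<\rho_c\le1$ such that*
$$F(\rho)=\frac{1+\rho}{16}\quad(\rho\ge\rho_c),\qquad F(\rho)>\max\Big(\frac1{\pi^2},\frac{1+\rho}{16}\Big)\quad(0<\rho<\rho_c).$$
*In particular, $W(N,R)\sim(R+\ln N)N^3/16$ for $R\ge\ln N$. If $R/\ln N\to\rho\in(0,\rho_c)$, neither the path nor the double star is asymptotically slowest.*

*Proof.* For $a=b=\varepsilon$ we have $\alpha\sim\varepsilon^2/2$, while the test function $\sin\pi t$ gives $\beta\ge\pi^{-2}-O(\varepsilon^3)$. Hence $F(\rho)>\pi^{-2}$ for every $\rho>0$. In particular, $F(\rho)>(1+\rho)/16$ at $\rho=16/\pi^2-1$.

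Since $\alpha\le\frac1{16}$, the function $F(\rho)-\rho/16$ is nonincreasing. It remains to show $F(1)=\frac18$. By (9), only tailed double stars with a cheap link matter. For these, Lemma 8 and the proof of Lemma 10 give $A=\tan\theta_-<\frac43$, $L<\frac12$ and $k<3.6$. The rules for $\theta$ and (7) give
$$D\ge A-\arctan A+(B-L)\sin^2\theta_+\ge\frac{A^2}{1+A^2}\Big(\frac A3+B-L\Big)\ge0.53LA^2 .$$
Now $\pi^{-2}-\beta\ge2D/(\pi k^2)$ and $\alpha=LA(1-A/k)/k^2$. Therefore
$$\alpha+\beta\le\frac1{\pi^2}+\frac L{k^2}(A-0.61A^2)\le\frac{1.21}{\pi^2}<\frac18 .$$

The last assertion follows from Proposition 1. The path has $\tau_c=O(N)$ and $\tau_2\sim N^2/\pi^2$, and the double star has $\tau_c\sim\tau_2\sim N^2/16$. ∎

A rough numerical evaluation of the formula suggests that $\rho_c\approx0.63$, and that below $\rho_c$ the tailed double star exceeds the slower of the other two networks by at most about half a percent. These two figures are not proved and are not used above.

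## IV. Conclusions

For unit transfers and uniform neighbor selection on static graphs, the order $N^3\log N$ in [1] cannot be improved, and the initial range enters additively. A bottleneck contributes time proportional to $R$, and the slowest eigenfunction contributes time proportional to $\ln N$. Different networks maximize these two terms, and tailed double stars achieve the worst combination for every range. Our error terms are not quantitative, and we do not treat other update rules or time-varying graphs.

## References

[1] S. Shang, P. Cuff, P. Hui and S. Kulkarni, "An upper bound on the convergence time for quantized consensus of arbitrary static graphs," arXiv:1409.6828, 2014.

[2] A. Kashyap, T. Başar and R. Srikant, "Quantized consensus," *Automatica*, vol. 43, 2007.

[3] M. Zhu and S. Martínez, "On the convergence time of asynchronous distributed quantized averaging algorithms," *IEEE Trans. Automat. Control*, vol. 56, 2011.

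[4] T. Başar, S. R. Etesami and A. Olshevsky, "Convergence time of quantized Metropolis consensus over time-varying networks," arXiv:1504.01438, 2015.

[5] S. R. Etesami and T. Başar, "Convergence time for unbiased quantized consensus over static and dynamic networks," arXiv:1403.4109, 2014.

[6] M. Draief and M. Vojnović, "Convergence speed of binary interval consensus," arXiv:1202.1083, 2012.

[7] J. Rybicki, J. Solnerzik, O. Stietel and R. Vacus, "Space-efficient population protocols for exact majority on general graphs," arXiv:2508.11384, 2025.

[8] S. G. Aksoy, F. Chung, M. Tait and J. Tobin, "The maximum relaxation time of a random walk," arXiv:1804.05500, 2018.

[9] H. Zhu, "The maximum relaxation time of a random walk on regular graphs," arXiv:2609.06818, 2026.

[10] M. Abdi and E. Ghorbani, "Graphs with minimum algebraic connectivity I: Proofs of Aldous–Fill and Guiduli–Mohar conjectures," arXiv:2609.26699, 2026.

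[11] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

[12] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.

[13] D. Coppersmith, P. Tetali and P. Winkler, "Collisions among random walks on a graph," *SIAM J. Discrete Math.*, vol. 6, 1993.

[14] Y. Peres, K. Talwar and U. Wieder, "Graphical balanced allocations and the $(1+\beta)$-choice process," *Random Structures Algorithms*, vol. 47, 2015.

[15] M. Fiedler, "A property of eigenvectors of nonnegative symmetric matrices and its application to graph theory," *Czechoslovak Math. J.*, vol. 25, 1975.

[16] D. B. Wilson, "Mixing times of lozenge tiling and card shuffling Markov chains," *Ann. Appl. Probab.*, vol. 14, 2004.
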